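\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\tsp}{\mathsf{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\QEDB}{\hfill\ensuremath{\square}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE\bf A Short Proof of Corrected Convergence Theorems\\
for Feedback Distributed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback distributed gradient descent, due to Mehrnoosh and Bianchin, steers a
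stable linear multi-agent system toward a minimizer of a sum of smooth convex
costs. We give a short analysis of this method that rests on one quadratic
inequality. The two main theorems of the original paper are false as stated, so
we prove corrected versions and give counterexamples that call for the
corrections. Suppose that the optimal set is nonempty, that the mixing matrix is
symmetric and doubly stochastic with spectral gap $1-\beta>0$, and that the
stepsize $\eta$ is below an explicit multiple of $1-\beta$. We show that the
closed loop converges if and only if it has an equilibrium, and that it has one
whenever the optimal set is bounded. If the steady-state cost is restricted
strongly convex, the local inputs converge linearly to an
$\mc O(\eta/(1-\beta))$ neighborhood of the optimal set, bounded or not.
\end{abstract}

\section{Introduction}

In feedback optimization, a gradient method runs in closed loop with a stable
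plant and is evaluated at the measured output. In this way, the plant reaches an
optimal operating point although the disturbances acting on it are
unknown~\cite{HHBHD}. Mehrnoosh and Bianchin~\cite{MB} combined this idea with
distributed gradient descent (DGD)~\cite{NO,YLY}, and called the result
\textit{Feedback DGD (F-DGD)}. They state two main theorems: the closed loop
converges for smooth convex costs~\cite[Thm.~4.1]{MB}, and it approaches a
neighborhood of the optimizers linearly under restricted strong
convexity~\cite[Thm.~4.4]{MB}. Following~\cite{YLY}, they read the controller as
gradient descent on a penalized cost. They then use a singular-perturbation
argument, LaSalle's principle, a uniform bound on the gradients, and separate
estimates for the average and the disagreement of the agents. We know of no other
proof of these theorems.

Neither theorem holds as stated, and so neither can be reproved verbatim. The main
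obstacle is that the measured output depends on the decisions of all the agents,
so that the controller is in general not a gradient step on the penalized cost.
We therefore drop that cost, and view the closed loop as an integrator and a stable
linear system in feedback with the gradient of a convex function.

The ingredients of this approach are known. The closest earlier argument is the
circle-criterion analysis of low-gain integral control, in which a sector
condition with zero lower gain is enough to stabilize an integrator and a stable
system~\cite{FLR,CL}; see~\cite{GRT} for an incremental, multivariable treatment.
Optimization algorithms are studied as feedback loops in~\cite{LRP}, and
distributed ones through dissipativity in~\cite{KEMD}. An operator-theoretic
account of timescale separation, applied to feedback optimization, is given
in~\cite{CBSNC}. For DGD with no plant and strongly convex costs, \cite{LM} proves
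that the iteration is a contraction and then locates its fixed point; in our
setting, there may be no contraction and no fixed point. Finally, we use the
classical Fej\'er monotonicity argument~\cite[Ch.~5]{BC}, and we handle gradients
evaluated away from the average as is customary in decentralized
optimization~\cite{KLBJS}.

This paper makes three contributions, for a stable plant, smooth convex costs that
admit an optimizer, and a stepsize below an explicit multiple of the spectral gap.
First, we show that the closed loop is nonexpansive in a Euclidean norm. It follows
in a few lines that it converges exactly when it has an equilibrium. We also show
that an equilibrium exists if the optimal set is bounded, and that the increments
of the state vanish in every case. Second, we derive from the same inequality a
linear error bound when the steady-state cost is restricted strongly convex. Third,
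we show by examples that the statements of~\cite{MB} need four corrections: the
stepsize must shrink with the spectral gap, an equilibrium must exist, the error
bound must involve the initial state of the plant, and restricted strong convexity
must be imposed on the steady-state cost.

Section~\ref{sec:setting} fixes the assumptions, and Section~\ref{sec:loop} rewrites
the closed loop. The proofs are in Section~\ref{sec:analysis} and the
counterexamples in Section~\ref{sec:examples}. Section~\ref{sec:conclusions}
concludes.

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm and the induced
matrix norm, $\one\in\real^N$ for the vector of ones, and $\otimes$ for the
Kronecker product. A superscript $+$ denotes the value at the next time step.
Statement numbers in~\cite{MB} refer to the arXiv version.

\section{Problem Setting}\label{sec:setting}

\subsection{The plant}

The plant consists of $N\ge2$ coupled subsystems and evolves as
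\begin{equation}\label{eq:plant}
x^{k+1}=Ax^k+Bu^k+Eq,\qquad y^k=Cx^k+Du^k,
\end{equation}
with $x^k\in\real^n$, $y^k\in\real^p$, and an unknown constant disturbance $q$. The
input $u^k\in\real^m$ is split into $N$ blocks, and agent $i$ actuates the $i$-th
block.

\begin{assumption}{\bf\textit{(Stable plant)}}\label{ass:plant}
All eigenvalues of $A$ lie in the open unit disk.\QEDB
\end{assumption}

A constant input $u$ yields the steady-state output $Gu+Hq$, where
$G:=C(I-A)^{-1}B+D$ and $H:=C(I-A)^{-1}E$. We set
$\Pi^\tsp:=\begin{bmatrix}I_m&G^\tsp\end{bmatrix}$.

\subsection{The communication network}

\begin{assumption}{\bf\textit{(Mixing matrix)}}\label{ass:W}
The matrix $W=[w_{ij}]\in\real^{N\times N}$ is symmetric and doubly stochastic, and
$\beta:=\norm{W-\frac1N\one\one^\tsp}<1$.\QEDB
\end{assumption}

\subsection{The optimization problem}

Agent $i$ holds a cost $\Phi_i:\real^m\times\real^p\to\real$. With
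$\Phi:=\sum_i\Phi_i$, the common goal is to minimize the \textit{steady-state cost}
\[
f(u):=\Phi(u,Gu+Hq).
\]

\begin{assumption}{\bf\textit{(Smooth convex costs)}}\label{ass:cost}
Each $\Phi_i$ is convex and has an $L$-Lipschitz gradient, with $L>0$. The set
$\mc U^*$ of minimizers of $f$ is nonempty.\QEDB
\end{assumption}

We let $f^*:=\min f$. All three assumptions are made in~\cite{MB}. That paper also
requires controllability, observability, and lower bounded costs, which we will not
need.

We use two textbook inequalities~\cite[Thm.~2.1.5]{Nes}. If $F$ is convex with
$L$-Lipschitz gradient, $g=\nabla F(z)$, and $g'=\nabla F(z')$, then
\begin{equation}\label{eq:smooth}
\tfrac1{2L}\norm{g'-g}^2\le F(z')-F(z)-g^\tsp(z'-z)\le\tfrac L2\norm{z'-z}^2 .
\end{equation}
Adding the left inequality to its copy with $z$ and $z'$ exchanged gives
\textit{cocoercivity}:
\begin{equation}\label{eq:coco}
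(g-g')^\tsp(z-z')\ge\tfrac1L\norm{g-g'}^2 .
\end{equation}

\section{The F-DGD Method as a Feedback Loop}\label{sec:loop}

In F-DGD, agent $i$ stores a vector $u_{(i)}\in\real^m$ and applies its $i$-th block
to the plant. Thus the plant input is $S\bu$, where
$\bu:=(u_{(1)},\dots,u_{(N)})$ and $S$ is a selection matrix with $\norm S=1$ and
$S(\one\otimes v)=v$. The closed loop is
\begin{subequations}\label{eq:loop}
\begin{align}
x^+&=Ax+BS\bu+Eq,\qquad y=Cx+DS\bu,\\
u_{(i)}^+&=\sum_{j=1}^Nw_{ij}u_{(j)}-\eta\,\Pi^\tsp\nabla\Phi_i(u_{(i)},y).
\end{align}
\end{subequations}

We separate the average input from the remaining variables. Let
\begin{gather*}
\bar u:=\tfrac1N\textstyle\sum_iu_{(i)},\qquad \tilde u:=\bu-\one\otimes\bar u,\\
\tilde x:=x-(I-A)^{-1}(B\bar u+Eq).
\end{gather*}
The vector $e:=(\tilde u,\tilde x)$ ranges over the subspace $\mc E$ on which
$\sum_i\tilde u_{(i)}=0$, and $\xi:=(\bar u,e)\in\real^m\times\mc E$ is an affine
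change of coordinates. Next, let $z_i:=(u_{(i)},y)$, $z:=(z_1,\dots,z_N)$, and
$F(z):=\sum_i\Phi_i(z_i)$. The function $F$ is convex with $L$-Lipschitz gradient.
With $J:=\one\otimes\Pi$ and $z_q:=\one\otimes(0,Hq)$, we have $f(u)=F(Ju+z_q)$.
Substitution turns~\eqref{eq:loop} into
\begin{subequations}\label{eq:lure}
\begin{align}
\bar u^+&=\bar u-\tfrac\eta NJ^\tsp g,& e^+&=\hat Ae+\eta\hat Bg,\label{eq:linear}\\
z&=J\bar u+z_q+\hat Ce,& g&=\nabla F(z),\label{eq:output}
\end{align}
\end{subequations}
where
\begin{gather*}
\hat A:=\begin{bmatrix}W\otimes I&0\\BS&A\end{bmatrix},\quad
\hat B:=\begin{bmatrix}-(I-\frac1N\one\one^\tsp)\otimes\Pi^\tsp\\[2pt]
\frac1N(I-A)^{-1}BJ^\tsp\end{bmatrix},\\
(\hat Ce)_i:=(\tilde u_{(i)},\,C\tilde x+DS\tilde u).
\end{gather*}
We write~\eqref{eq:lure} as $\xi^+=T(\xi)$. The map $T$ is continuous, and its fixed
points are the \textit{equilibria} of the closed loop.

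\begin{remark}{\bf\textit{(The gap in the original proof)}}
The proof of~\cite[Thm.~4.1]{MB} treats the controller as a gradient step on a
function in which agent $i$ sees the steady-state output $Gu_{(i)}+Hq$.
In~\eqref{eq:loop}, that output is $GS\bu+Hq$. The difference between the two is
neglected there, and it can destabilize the loop (Example~\ref{ex:gap}).
In~\eqref{eq:lure}, it is part of $\hat Ce$.\QEDB
\end{remark}

\section{Convergence Analysis and Error Bounds}\label{sec:analysis}

Let $P\succeq2I$ solve $A^\tsp PA-P=-2I$, and define
\begin{gather}
\kappa:=\norm{A^\tsp PB}^2+\norm{B^\tsp PB},\quad
M:=\max\{\norm\Pi,\norm{\hat B},\norm{\hat C}\},\nonumber\\
\theta:=\frac{1-\beta}{\norm P+\kappa},\qquad
\bar\eta:=\frac{\theta}{8LM^2}.\label{eq:eta}
\end{gather}
Thus $\bar\eta$ equals $(1-\beta)/L$ times a constant that depends only on the plant
and $N$. Our storage function is the positive definite quadratic form
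\[
V(\bar u,e):=N\norm{\bar u}^2+\norm e_*^2,\qquad
\norm e_*^2:=\norm{\tilde u}^2+\theta\,\tilde x^\tsp P\tilde x .
\]
Since $\theta\norm P\le1$, we have $\norm{\tilde u}\le\norm e_*\le\norm e$. All our
results follow from the next inequality, which concerns only the linear
part~\eqref{eq:linear}.

\begin{lemma}{\bf\textit{(Dissipation inequality)}}\label{lem:diss}
Let Assumptions~\ref{ass:plant} and~\ref{ass:W} hold and $0<\eta\le\bar\eta$. For
all $v\in\real^m$, $d\in\mc E$, and $h\in\real^{N(m+p)}$,
\begin{multline}\label{eq:diss}
V\big(v-\tfrac\eta NJ^\tsp h,\ \hat Ad+\eta\hat Bh\big)\\
\le V(v,d)-2\eta h^\tsp Jv-\tfrac\theta2\norm d^2+\tfrac\eta{2L}\norm h^2 .
\end{multline}
\end{lemma}

\begin{proof}
Write $d=(\tilde u,\tilde x)$. Then $\norm{(W\otimes I)\tilde u}\le\beta\norm{\tilde u}$.
By the Lyapunov equation and Young's inequality, $x':=A\tilde x+BS\tilde u$
satisfies
$x'^\tsp Px'\le\tilde x^\tsp P\tilde x-\norm{\tilde x}^2+\kappa\norm{\tilde u}^2$.
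Since $1-\beta^2-\theta\kappa\ge\theta$, we get
\begin{equation}\label{eq:stable}
\norm{\hat Ad}_*^2\le\norm d_*^2-\theta\norm d^2 .
\end{equation}
In particular, $\norm{\hat Ad}_*\le\norm d$. Expanding the two squares in $V$ and
using $\norm J^2=N\norm\Pi^2$, we bound the left side of~\eqref{eq:diss} by
\[
V(v,d)-2\eta h^\tsp Jv-\theta\norm d^2+2\eta M\norm d\norm h+2\eta^2M^2\norm h^2 .
\]
Finally, $2\eta M\norm d\norm h\le\frac\theta2\norm d^2+\frac2\theta\eta^2M^2\norm h^2$,
and $(2+\frac2\theta)\eta^2M^2\le\frac4\theta\eta^2M^2\le\frac\eta{2L}$.
\end{proof}

\subsection{Asymptotic convergence}

Our first main result replaces~\cite[Thm.~4.1]{MB}.

\begin{theorem}{\bf\textit{(Convergence of the closed loop)}}\label{thm:conv}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold and $0<\eta\le\bar\eta$.
If~\eqref{eq:loop} has an equilibrium, then every trajectory $(x^k,\bu^k)$ converges
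to an equilibrium. Otherwise, no trajectory converges.\QEDB
\end{theorem}

\begin{proof}
The limit of a trajectory is an equilibrium by continuity, which gives the second
claim. We prove the first in two steps.

\textit{1) The closed loop is nonexpansive.} Take two states $\xi,\xi'$, and let
$\Delta$ denote the difference between their variables. By~\eqref{eq:output},
\eqref{eq:coco}, and Young's inequality,
\[
\Delta g^\tsp J\Delta\bar u=\Delta g^\tsp(\Delta z-\hat C\Delta e)
\ge\tfrac1{2L}\norm{\Delta g}^2-\tfrac{LM^2}2\norm{\Delta e}^2 .
\]
We insert this in~\eqref{eq:diss} with $(v,d,h)=(\Delta\bar u,\Delta e,\Delta g)$.
As $\eta LM^2\le\theta/8$, the result is
\begin{equation}\label{eq:nonexp}
V(T(\xi)-T(\xi'))\le V(\xi-\xi')-\tfrac\theta4\norm{\Delta e}^2
-\tfrac\eta{2L}\norm{\Delta g}^2 .
\end{equation}

\textit{2) Passing to the limit.} Let $\xi'$ be an equilibrium.
Summing~\eqref{eq:nonexp} along a trajectory shows that $\xi^k$ is bounded,
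$e^k\to e'$, and $g^k\to g'$. Hence $\xi^k$ has a cluster point $\xi^\infty$, at
which $(e,g)=(e',g')$. By~\eqref{eq:linear}, $T(\xi)-\xi$ depends on $\xi$ only
through $(e,g)$, so $\xi^\infty$ is also an equilibrium. By~\eqref{eq:nonexp} again,
$V(\xi^k-\xi^\infty)$ is nonincreasing. It tends to zero along a subsequence, and
therefore $\xi^k\to\xi^\infty$.
\end{proof}

Theorem~\ref{thm:conv} leaves open whether an equilibrium exists, and
Example~\ref{ex:noeq} shows that it need not. To go further, we compare the state
with an optimizer instead. For $u^*\in\mc U^*$, let $z^*:=Ju^*+z_q$ and
$g^*:=\nabla F(z^*)$. Then $J^\tsp g^*=\nabla f(u^*)=0$. It follows that the left
side of~\eqref{eq:coco} vanishes for any two such points $z^*$, so $g^*$ does not
depend on the choice of $u^*$. By~\eqref{eq:stable}, the equation
\begin{equation}\label{eq:estar}
e^*=\hat Ae^*+\eta\hat Bg^*
\end{equation}
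has a unique solution $e^*=(\tilde u^*,\tilde x^*)\in\mc E$. We set
\begin{gather*}
\sigma_*:=\norm{(I\otimes\Pi^\tsp)g^*},\qquad r:=\frac{\eta\sigma_*}{1-\beta},\qquad
\varepsilon:=NL\norm\Pi^2r^2 .
\end{gather*}
The two rows of~\eqref{eq:estar} give $\norm{\tilde u^*}\le r$ and
$\tilde x^*=(I-A)^{-1}BS\tilde u^*$. Thus
$(\hat Ce^*)_i=(\tilde u^*_{(i)},GS\tilde u^*)$, and since $\norm\Pi^2=1+\norm G^2$,
we have $L\norm{\hat Ce^*}^2\le\varepsilon$.

\begin{proposition}{\bf\textit{(Comparison with an optimizer)}}\label{prop:opt}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold and $0<\eta\le\bar\eta$. For
every $u^*\in\mc U^*$ and every state $\xi$, the point $\xi^*:=(u^*,e^*)$ satisfies
\begin{multline}\label{eq:opt}
V(T(\xi)-\xi^*)\le V(\xi-\xi^*)-2\eta(f(\bar u)-f^*)\\
-\tfrac\theta4\norm{e-e^*}^2+2\eta\varepsilon .
\end{multline}
\end{proposition}

\begin{proof}
Let $(v,d,h):=(\bar u-u^*,\,e-e^*,\,g-g^*)$. By $J^\tsp g^*=0$ and~\eqref{eq:estar},
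the left sides of~\eqref{eq:diss} and~\eqref{eq:opt} coincide. The two inequalities
in~\eqref{eq:smooth} give
\begin{align*}
f(\bar u)=F(z-\hat Ce)&\le F(z)-g^\tsp\hat Ce+\tfrac L2\norm{\hat Ce}^2,\\
f^*=F(z^*)&\ge F(z)+g^\tsp(z^*-z)+\tfrac1{2L}\norm h^2 .
\end{align*}
We subtract, and use $z-\hat Ce-z^*=Jv$ and $J^\tsp g=J^\tsp h$:
\[
h^\tsp Jv\ge f(\bar u)-f^*+\tfrac1{2L}\norm h^2-\tfrac L2\norm{\hat Ce}^2 .
\]
The claim follows from~\eqref{eq:diss}, because
$\eta L\norm{\hat Ce}^2\le2\eta LM^2\norm d^2+2\eta L\norm{\hat Ce^*}^2
\le\frac\theta4\norm d^2+2\eta\varepsilon$.
\end{proof}

\begin{corollary}{\bf\textit{(Equilibria and increments)}}\label{cor:eq}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold and $0<\eta\le\bar\eta$.
\begin{enumerate}
\item[(i)] If $\mc U^*$ is bounded, every trajectory of~\eqref{eq:loop} converges to
an equilibrium.
\item[(ii)] Whether or not $\mc U^*$ is bounded, every trajectory satisfies
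$\bu^{k+1}-\bu^k\to0$ and $x^k-(I-A)^{-1}(BS\bu^k+Eq)\to0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix $\xi^*$ as in Proposition~\ref{prop:opt}.

(i) A convex function on $\real^m$ with a nonempty bounded set of minimizers has
bounded sublevel sets~\cite[Cor.~8.7.1]{Roc}. So, by~\eqref{eq:opt}, the map $T$ does
not increase $V(\cdot-\xi^*)$ outside some bounded set, and it increases it by at
most $2\eta\varepsilon$ anywhere. Every sufficiently large ellipsoid
$\{\xi:V(\xi-\xi^*)\le R\}$ is therefore mapped into itself. Brouwer's theorem gives
an equilibrium, and Theorem~\ref{thm:conv} applies.

(ii) By~\eqref{eq:opt}, there is a $c$ such that $V(\xi^j-\xi^0)\le cj$ for all
$j\ge1$. By~\eqref{eq:nonexp}, $V(\xi^{k+j}-\xi^k)\le cj$ for all $k$ as well.
Summing~\eqref{eq:nonexp} over the pairs $(\xi^{k+1},\xi^k)$ gives $e^{k+1}-e^k\to0$
and $g^{k+1}-g^k\to0$. Hence $\delta^k:=\xi^{k+1}-\xi^k$ satisfies
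$\delta^{k+1}-\delta^k\to0$. For fixed $j$, it follows that
$\xi^{k+j}-\xi^k-j\delta^k\to0$, and so $\limsup_kV(\delta^k)\le c/j$. As $j$ is
arbitrary, $\delta^k\to0$. The second expression in (ii) equals
$(I-A)^{-1}(x^k-x^{k+1})$, so both limits follow.
\end{proof}

Part (i) includes every problem with a unique optimizer. Part (ii) is the property
that the LaSalle argument of~\cite{MB} sets out to establish. It thus holds under
the original assumptions once the stepsize is corrected.

\subsection{Control error bounds}

Following~\cite{LY}, a convex differentiable function $\phi$ is \textit{restricted
strongly convex} with modulus $\nu>0$ if
$\nabla\phi(u)^\tsp(u-u^*)\ge\nu\norm{u-u^*}^2$ for all $u$, where $u^*$ is the
minimizer of $\phi$ nearest to $u$. For $\phi=f$, we may assume that
$\nu\le NL\norm\Pi^2$: the right side is a Lipschitz constant of $\nabla f$, so this
is automatic unless $f$ is constant. Our second main result
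replaces~\cite[Thm.~4.4]{MB}.

\begin{theorem}{\bf\textit{(Linear error bound)}}\label{thm:error}
Let Assumptions~\ref{ass:plant}--\ref{ass:cost} hold, let $0<\eta\le\bar\eta$, and
let $f$ be restricted strongly convex with modulus $\nu\le NL\norm\Pi^2$. Set
$u^{*k}:=\Proj_{\mc U^*}(\bar u^k)$ and $V_k:=V(\bar u^k-u^{*k},\,e^k-e^*)$. Then, for
every initial state and all $i$ and $k$,
\begin{multline}\label{eq:error}
\norm{u^k_{(i)}-u^{*k}}\le\Big(1-\frac{\eta\nu}N\Big)^{k/2}\sqrt{2V_0}\\
+\Big(1+2N\norm\Pi\sqrt{L/\nu}\Big)\frac{\eta\sigma_*}{1-\beta}.
\end{multline}
\end{theorem}

\begin{proof}
All points of the segment from $u^{*k}$ to $\bar u^k$ project onto $u^{*k}$.
Integrating $\nabla f$ along it gives
$f(\bar u^k)-f^*\ge\frac\nu2\norm{\bar u^k-u^{*k}}^2$. We now apply~\eqref{eq:opt}
with $u^*=u^{*k}$. Since $\eta\nu/N\le\eta LM^2\le\theta/8$, and since $u^{*(k+1)}$ is
at least as close to $\bar u^{k+1}$ as $u^{*k}$ is,
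\[
V_{k+1}\le(1-\eta\nu/N)V_k+2\eta\varepsilon .
\]
Hence $V_k\le(1-\eta\nu/N)^kV_0+2N\varepsilon/\nu$. Finally,
\begin{align*}
\norm{u^k_{(i)}-u^{*k}}&\le\norm{\bar u^k-u^{*k}}+\norm{\tilde u^k-\tilde u^*}
+\norm{\tilde u^*}\\
&\le\sqrt{2V_k}+r,
\end{align*}
which yields~\eqref{eq:error}.
\end{proof}

Theorem~\ref{thm:error} needs neither an equilibrium nor a bound on the gradients
along the trajectory, and it does not require $\bu^0=0$. The radius
in~\eqref{eq:error} has the order $\eta/(1-\beta)$ claimed in~\cite{MB}, and it does
not depend on the initial state. That state enters only through
\[
\sqrt{V_0}\le\sqrt N\norm{\bar u^0-u^{*0}}+\norm{e^0}+(1+\norm{(I-A)^{-1}B})\,r .
\]

\begin{remark}{\bf\textit{(Strongly convex costs)}}
If $\Phi$ is strongly convex with modulus $\nu_\Phi$, then so is $f$, because
$\norm{\Pi v}\ge\norm v$. In this case, Corollary~\ref{cor:eq}(i) and
Theorem~\ref{thm:error} both apply. The factor $1-\eta\nu_\Phi/N$ is no larger than
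the factor $c_3^2=(1+\eta\delta)(1-\eta c_2)$ in~\cite[Thm.~4.4]{MB}, where
$\delta>0$ and $c_2\le\nu_\Phi/N$.\QEDB
\end{remark}

\section{Counterexamples}\label{sec:examples}

This section accounts for the four corrections listed in the Introduction. In all
the examples, $N=2$, each subsystem has a scalar state and a scalar input, $B=I_2$,
$D=0$, $q=0$, and
\[
W=\begin{bmatrix}1-w&w\\w&1-w\end{bmatrix},\qquad 0<w\le\tfrac18,
\]
so that $1-\beta=2w$. Except in Example~\ref{ex:init}, we take $A=0$ and $C=I_2$, so
that $G=I_2$. The plants are stable, controllable, and observable. The costs are
nonnegative, convex, and smooth, and $\mc U^*$ is nonempty. Thus all standing
assumptions of~\cite{MB} hold.

\begin{example}{\bf\textit{(The stepsize must shrink with $1-\beta$)}}\label{ex:gap}
Let $\Phi_1=\frac12(y_1-2y_2)^2$ and $\Phi_2=\frac12(y_2-2y_1)^2$. Then $f$ is
strongly convex and the origin is an equilibrium. The subspace on which
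$u_{(1)}=(a,b)$, $u_{(2)}=(b,a)$, and $x=(s,s)$ is invariant, with dynamics
\[
\begin{bmatrix}a\\b\\s\end{bmatrix}^+=
\begin{bmatrix}1-w&w&\eta\\w&1-w&-2\eta\\1&0&0\end{bmatrix}
\begin{bmatrix}a\\b\\s\end{bmatrix}.
\]
The characteristic polynomial of this matrix, evaluated at $1+t$, is
\[
\chi(t)=t(1+t)(t+2w)-\eta(t-w).
\]
If $\eta>10w=5(1-\beta)$, then $\chi(2w)\le w(10w-\eta)<0$. So there is a real
eigenvalue larger than $1$, and some trajectories diverge exponentially. The linear
dependence of $\bar\eta$ on $1-\beta$ in~\eqref{eq:eta} is therefore of the right
order.

In the notation of~\cite[Thm.~4.1]{MB}, take $Q=P=I$ and $\mu=\frac12$. Then $L_h=1$
and $L_\Phi=10\sqrt2$, and the stepsize threshold of that theorem is
\[
\min\Big\{\frac{1-2w}{10\sqrt2},\ \frac12,\ \frac1{102}\Big\}=\frac1{102}.
\]
The theorem thus asserts convergence for $\eta=1/102$ and $w=1/2000$, where
$\eta>10w$.\QEDB
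\end{example}

\begin{example}{\bf\textit{(An equilibrium need not exist)}}\label{ex:noeq}
Write $u=(s,t)$, let $K:=\{(a,b):b\le-a^2\}$, and set
\[
\psi(u):=\max_{v\in K}\big(v^\tsp u-\tfrac12\norm v^2\big).
\]
This function is convex and nonnegative, and $\nabla\psi=\Proj_K$ is $1$-Lipschitz.
Both $\psi$ and $\nabla\psi$ vanish exactly on the ray $\{0\}\times[0,\infty)$, which
is the normal cone of $K$ at the origin. Let
\[
\Phi_1=\tfrac12(s-1)^2+\psi(u),\qquad\Phi_2=\tfrac12(s+1)^2 .
\]
Then $f=1+s^2+\psi$, and $\mc U^*$ is that ray.

Suppose that $u_{(i)}=(s_i,t_i)$ at an equilibrium. The two local gradients must sum
to zero. The second coordinate of this condition says that $\Proj_K(u_{(1)})$ has
second coordinate zero. Hence $\Proj_K(u_{(1)})=0$ and $s_1=0$. The first coordinate
then gives $s_2=0$. But now $s_1^+=\eta\ne s_1$, a contradiction. So no trajectory
converges, for any $\eta>0$, and changing the stepsize alone cannot
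repair~\cite[Thm.~4.1]{MB}.\QEDB
\end{example}

\begin{example}{\bf\textit{(The bound must involve $x^0$)}}\label{ex:init}
Let $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$,
$C=\begin{bmatrix}1&0\end{bmatrix}$, and $\Phi_1=\Phi_2=\frac12(\norm u^2+y^2)$. Then
$G=\begin{bmatrix}1&1\end{bmatrix}$ and $\mc U^*=\{0\}$. Start from $\bu^0=0$ and
$x^0=(0,1)$, so that $y^0=0$. The constant $\sigma$ of~\cite[Prop.~4.2]{MB} is a
multiple of $(\Phi(0,y^0)-\sum_i\min\Phi_i)^{1/2}=0$. The bound
of~\cite[Thm.~4.4]{MB} then asserts that $u^k_{(i)}=0$ for all $k$. However, $y^1=1$
and $u^2_{(i)}=-\eta(1,1)$, for every $\eta>0$.\QEDB
\end{example}

\begin{example}{\bf\textit{(The hypothesis belongs on $f$)}}\label{ex:rsc}
In~\cite[Thm.~4.4]{MB}, restricted strong convexity is assumed for $\Phi$ and not
for $f$. Let $\mc B\subset\real^4$ be a closed ball of radius $1$ that is tangent to
the plane $\{y=u\}$ at $(u^*,u^*)\ne0$, and let
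$\Phi_1=\Phi_2=\frac14\dist(\cdot,\mc B)^2$. Then $\Phi$ is restricted strongly
convex with modulus $1$. With $\rho:=\norm{u-u^*}$, however,
\[
f(u)=\tfrac12\big(\sqrt{1+2\rho^2}-1\big)^2,\qquad\norm{\nabla f(u)}\le2\rho^3 .
\]
From $\bu^0=0$ and $x^0=0$, both agents follow
$u^{k+1}=u^k-\frac\eta2\Pi^\tsp\nabla\Phi(u^k,u^{k-1})$, with $u^{-1}=0$. This is the
Euler scheme for $\dot u=-\frac12\nabla f(u)$, up to an error $\mc O(\eta^2)$ per
step on bounded time intervals. Hence $u^{\lfloor\tau/\eta\rfloor}\to u(\tau)$ as
$\eta\to0$. Along this flow, $\dot\rho\ge-\rho^3$, and so
$\rho(\tau)\ge(\rho(0)^{-2}+2\tau)^{-1/2}$. A bound
$\norm{u^k-u^*}\le c(\exp(-c'\eta k)+\eta)$, with $c,c'>0$ independent of $\eta$,
would give $\rho(\tau)\le c\exp(-c'\tau)$, which is impossible.\QEDB
\end{example}

\section{Conclusions}\label{sec:conclusions}

For a stable plant, smooth convex costs that admit an optimizer, and
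$\eta\le\bar\eta$, one dissipation inequality governs the behavior of F-DGD. Applied
to two trajectories, it shows that the closed loop converges exactly when it has an
equilibrium. Applied to a trajectory and an optimizer, it produces an equilibrium if
the optimal set is bounded, and a linear error bound if the steady-state cost is
restricted strongly convex. These are corrected forms of the theorems of~\cite{MB},
whose original statements fail. The order of $\bar\eta$ in the spectral gap cannot be
improved in general, but we have not tried to optimize its dependence on the plant.

\end{document}
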